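# One Over-Provisioned Set for Every Risk Level: Stochastic Dominance for Submodular Utilities under Independent Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to select a set under a matroid constraint when the utility is monotone submodular, elements fail independently, and the user's attitude to risk is unknown. Algorithms for Conditional-Value-at-Risk (CVaR) take the risk level as an input, and in general no feasible set is good at all levels. We show that a bounded amount of over-provisioning removes this conflict.

Suppose that all elements have the same failure probability, at most $1/2$. A deterministic polynomial-time algorithm then returns a union of $\mathrm{poly}(1/\epsilon)$ feasible sets whose utility, multiplied by $1+\epsilon$, stochastically dominates that of every feasible set and every feasible adaptive policy. This one set is within a factor $1+\epsilon$ of the optimal CVaR at all risk levels at once, with no additive error. For unequal failure probabilities in $[q_{\min},1/2]$ and fixed $\epsilon$, the number of feasible sets needed in the worst case is $\Theta(\log\log(1/q_{\min}))$. For a cardinality bound $k$ and a common failure probability of at most $1/2$, a constant factor is achievable with $\delta k$ spare elements for any fixed $\delta>0$, and not with $o(k)$ spares.

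## 1 Introduction

Many planning problems in robotics commit resources before it is known which of them will work. Two examples are:

- *Environment monitoring:* sensors are placed to cover a region, and some of them fail.
- *Mobility-on-demand:* vehicles are sent to passengers, and some of them are delayed.

In both, one chooses a set that is independent in a matroid and receives a random monotone submodular utility. Zhou and Tokekar [1] proposed to maximize its CVaR at a risk level $\alpha$, which is the mean of the worst $\alpha$-fraction of outcomes. The guarantee of their Sequential Greedy Algorithm has an additive loss proportional to $\Gamma(1/\alpha-1)$, where $\Gamma$ bounds the utility threshold. They ask how to remove the dependence on $\alpha$ and how to find $\Gamma$ in general.

Their simulations show a further difficulty: different risk levels call for different sets. The conflict can be severe. Suppose we may place $k$ sensors, each failing with probability $1/2$. Pointing them all at one region of area $\sqrt{k}$ is very safe. Pointing them at $k$ disjoint unit regions is much better on average. Every choice of $k$ sensors loses a factor $\Omega(\sqrt{k})$ at some risk level (Theorem 3). A user who does not know the right $\alpha$ therefore has no good option.

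In this example, buying both placements settles the matter. But the relevant risk levels range from $1$ down to $2^{-k}$, and each may have its own optimal placement. We prove that, for identical sensors, a constant number of placements always suffices. They can be found without knowing $\alpha$ or $\Gamma$ and without sampling.

**Related work.** Maehara [3] ruled out, under complexity assumptions, multiplicative approximations for the CVaR of one feasible set under general randomness. Ohsaka and Yoshida [4], Wilder [5], and Soma and Yoshida [6] optimize portfolios of sets or continuous decisions. Zhou and Tokekar [1, 2] select one feasible set with an additive loss, and Wu and Küçükyavuz [7] give an exact method without a polynomial time bound. All of these work at a given risk level. For independent items and the expected utility, Asadpour and Nazerzadeh [8] showed that a feasible set achieves a $1-1/e$ fraction of the best adaptive policy.

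Robust submodular maximization [9, 10] and deletion-robust summaries [11] protect against a prescribed number of deletions. Stochastic sparsification [12, 13] keeps a union of a few feasible sets that contains a good surviving feasible solution, in expectation or with a prescribed probability. Such guarantees do not control the arbitrarily rare outcomes that determine CVaR at small $\alpha$. We know of no earlier result that gives one set of bounded overhead for all risk levels.

We borrow from these two lines of work the idea of repeating a construction on disjoint elements. Our step that isolates a dense part of the matroid comes from the theory of principal partitions [20]. Trading extra resources for knowledge of the environment is in the spirit of Bulow and Klemperer [14].

**Contributions.** Unlike [1], we assume independence across elements, as both simulations in [1] do, and we allow the budget to be exceeded. In this setting:

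- We give the Layered Packing Algorithm (LPA). Suppose each element works with probability at least $p$ and there are $h$ grades of reliability. LPA returns a union of $h\cdot\mathrm{poly}(1/(\epsilon p))$ feasible sets that stochastically dominates every feasible adaptive policy up to a factor $1+\epsilon$ (Theorem 1).
- For a cardinality bound $k$ and a common failure probability of at most $1/2$, we show that $s\le k$ spare elements give dominance up to a factor $O((k/s)\log(4k/s))$ (Theorem 2).
- We extend Theorem 1 to real-valued items that take each of their values with probability at least $p$ (Corollary 1).
- We prove that the linear dependence on $h$ is necessary, and that a constant factor requires $\Omega(k)$ spares (Theorem 3).

**Organization of the rest of the paper.** Section 2 gives background, and Section 3 states the problem and two case studies. Section 4 presents LPA and its analysis. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the appendix.

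## 2 Background and Preliminaries

The ground set $X$ has $n$ elements. It carries a matroid with independent sets $\mathcal I$ and rank function $r$. We discard elements that lie in no independent set. The function $f:2^X\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0$. We write $f(A\mid Z)=f(A\cup Z)-f(Z)$ and $A+e=A\cup\{e\}$.

For a vector $g\in\mathbb R^X$, let $g(A)=\sum_{e\in A}g_e$. The vector $g|_A$ agrees with $g$ on $A$ and is zero elsewhere. The function and the matroid are given by oracles. Running time counts oracle calls and arithmetic operations, including rounding to a power of two.

### 2.1 Risk measures

For a random utility $Y\ge0$ and $\alpha\in(0,1]$, define
$$\mathrm{VaR}_\alpha(Y)=\inf\{t:\Pr[Y\le t]\ge\alpha\},\qquad \mathrm{CVaR}_\alpha(Y)=\frac1\alpha\int_0^\alpha \mathrm{VaR}_u(Y)\,du .$$
The second quantity equals $\sup_\tau\{\tau-\frac1\alpha\mathbb E[(\tau-Y)_+]\}$ [15], which is the objective of [1].

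We say that $Y$ *stochastically dominates* $Y'$ if $\Pr[Y\ge t]\ge\Pr[Y'\ge t]$ for all $t$. If $\gamma Y$ stochastically dominates $Y'$, then the definitions give
$$\gamma\,\mathrm{VaR}_\alpha(Y)\ge\mathrm{VaR}_\alpha(Y'),\qquad \gamma\,\mathrm{CVaR}_\alpha(Y)\ge\mathrm{CVaR}_\alpha(Y')\qquad\text{for all }\alpha\in(0,1]. \tag{1}$$

### 2.2 Polymatroids

The *polymatroid* of $f$ is
$$P(f)=\{g\ge0: g(A)\le f(A)\text{ for all }A\subseteq X\}.$$
A vector $g\in P(f)$ is a linear lower bound on $f$ that stays valid whichever elements fail. Its *residual* is
$$f_g(A)=\min_{T\supseteq A}\,\{f(T)-g(T)\}.$$

**Lemma 1.** *Let $g\in P(f)$ and $A,Z\subseteq X$.*

1. *Raising $g_e$ by $x\ge0$ keeps $g$ in $P(f)$ if and only if $x\le f_g(e)$. Raising $g$ within $P(f)$ never increases $f_g$.*
2. *$f_g(A)\le\sum_{e\in A}f_g(e)$.*
3. *If $\hat g$ is maximal among the vectors of $P(f(\cdot\mid Z))$ below $g$, then $f(A\mid Z)\le\hat g(X)+f_g(A)$. In particular, $f(A)\le g(X)+f_g(A)$.*

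## 3 Problem Formulation and Case Studies

### 3.1 Problem Formulation

Each element $e$ fails independently with probability $q_e$. Let $R$ be the random set of working elements. A set $S$ has utility $Y_S=f(S\cap R)$.

A *feasible policy* $\pi$ selects elements one at a time, possibly at random, and learns whether each one works before it selects the next. The selected set $O_\pi$, failed elements included, must lie in $\mathcal I$. The utility of the policy is $Y_\pi=f(O_\pi\cap R)$. Every fixed set in $\mathcal I$ is a feasible policy.

A set $S$ is *$\gamma$-dominant* if $\gamma Y_S$ stochastically dominates $Y_\pi$ for every feasible policy $\pi$. The *overhead* of $S$ is the least number of independent sets whose union is $S$. Under a cardinality bound $k$, it is $\lceil|S|/k\rceil$.

**Problem 1 (Risk-oblivious submodular maximization).** Given $\gamma>1$, find a $\gamma$-dominant set of small overhead.

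By (1), such a set is within a factor $\gamma$ of the optimal VaR and CVaR at every risk level.

Our algorithm needs only a coarse description of the failure probabilities. A *profile* is a pair $(w,p)$, where $w\in[1,\infty)^X$ and $p\in(0,1]$. Its *grades* are the nonempty sets $X_\omega=\{e:w_e=\omega\}$, and $h$ is their number. A vector $q$ *fits* the profile if $q_e\le1-p$ for all $e$, and there is a $\sigma>0$ such that each $e$ satisfies one of the following:

- $\exp(-2\sigma w_e)\le q_e\le\exp(-\sigma w_e)$;
- $q_e=0$, and $w_e$ is at least the total weight of the elements that can fail.

The profile $w\equiv1$ has $h=1$. Every common failure probability in $[0,1-p]$ fits it.

For general $q\le 1-p$, put $\lambda_e=\ln(1/q_e)$. Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme finite values. Take $\sigma=\lambda_{\min}$, and round $\lambda_e/\sigma$ down to a power of two to get $w_e$. Give the elements with $q_e=0$ one sufficiently large weight. Then $q$ fits this profile, and
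$$h\le2+\log_2(\lambda_{\max}/\lambda_{\min}). \tag{2}$$

### 3.2 Case Studies

**Environment monitoring.** Here $X$ is a set of sensor positions, at most $k$ may be used, and $f$ is the area seen. In the simulations of [1], the failure probability of a sensor is the fraction of the free space that it sees. If these fractions lie in $[q_{\min},1/2]$, then we may take $p=1/2$, and (2) gives $h\le2+\log_2\log_2(1/q_{\min})$.

**Mobility-on-demand.** Here the items are demand–vehicle pairs, and each vehicle is used at most once. Item $e$ has an independent arrival efficiency $y_e\ge0$. The utility of $S$ is $\phi(y|_S)$, where $\phi$ sums the largest efficiency at each demand. This function is monotone, vanishes at $0$, and is *lattice submodular*:
$$\phi(y\vee y')+\phi(y\wedge y')\le\phi(y)+\phi(y').$$
In this model a policy observes $y_e$ when it selects $e$, and dominance is defined as before. Overhead $B$ means having $B$ vehicles at each starting position.

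## 4 Algorithm and Analysis

LPA builds vectors in $P(f)$ that are spread thinly over many selected elements, so that their surviving mass is sharply concentrated. An unselected element with a small residual adds little to the survivors. The unselected elements that are still valuable lie in a set of much smaller rank, and the algorithm continues inside that set.

### 4.1 Layered Packing Algorithm

Define the weighted rank
$$\rho(A)=\sum_\omega\omega\,r(A\cap X_\omega).$$
It is monotone and submodular, and
$$w(O\cap V)\le\rho(V)\qquad\text{for all }O\in\mathcal I,\ V\subseteq X. \tag{3}$$
For an integer $b$, call a set *$b$-sparse* if its part in each grade is a union of $b$ independent sets. Such a set has overhead at most $bh$.

LPA has four stages.

*a) Initialization (line 1).* Given $\epsilon\in(0,1]$, set
$$m=\Big\lceil\frac4{\epsilon p}\Big\rceil,\quad c=2+\Big\lceil\frac2p\ln(8m)\Big\rceil,\quad a=\Big\lceil\frac{48c}{\epsilon p^2}\Big\rceil,\quad\theta=2m(a+1),\quad b=2\theta^2 .$$
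The algorithm maintains $m$ vectors in $P(f)$, all initially zero.

*b) Packing (lines 3–6).* A *scan* takes a pool of elements, a vector $g\in P(f)$, a quota $\Lambda>0$ and a threshold $\eta\ge0$. It starts with $U=\emptyset$ and visits, in a fixed order, the pool elements with $f_g(e)>0$. It adds $e$ to $U$ if three conditions hold:

- (S1) $w(U)<\Lambda$;
- (S2) $U+e$ is $b$-sparse;
- (S3) $g+\eta\,w|_{U+e}\in P(f)$.

Write $U(\eta)$ for the result, and call it *full* if $w(U(\eta))\ge\Lambda$.

If $U(0)$ is not full, the *critical threshold* is $0$. Otherwise it is a power of two $\eta$ such that $U(\eta/2)$ is full and $U(\eta)$ is not. Such a power exists, because $U(\eta)=U(0)$ for small $\eta$ and $U(\eta)=\emptyset$ for large $\eta$.

*c) Passing to the next layer (line 7).* The next layer is the part of the current layer in which the picked elements are dense. Picked elements outside it are kept permanently.

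*d) Thinning (lines 9–10).* Picks from many layers may pile up in a set of small rank. We therefore thin them, giving priority to the later layers.

> **Algorithm 1: Layered Packing Algorithm**
>
> **Input:** oracles for $f$ and $\mathcal I$, a profile $(w,p)$, and $\epsilon$.
>
> 1. $V_1\leftarrow X$, and $g_0^j\leftarrow0$ for $j=1,\dots,m$.
> 2. **for** $i=1,2,\dots$ while $V_i\ne\emptyset$, with $\rho_i=\rho(V_i)$:
> 3. &emsp;**for** $j=1,\dots,m$, with $g=g_{i-1}^j$:
> 4. &emsp;&emsp;Find a critical threshold $\eta=\eta_i^j$ for the pool $V_i\setminus(T_i^1\cup\dots\cup T_i^{j-1})$, the vector $g$ and the quota $a\rho_i$.
> 5. &emsp;&emsp;$T_i^j\leftarrow U(\eta/2)\cup U(\eta)$.
> 6. &emsp;&emsp;$g_i^j\leftarrow$ a maximal vector of $P(f)$ between $g+\eta\,w|_{U(\eta)}$ and $g+\eta\,w|_{T_i^j}$.
> 7. &emsp;$T_i\leftarrow\bigcup_jT_i^j$. Let $V_{i+1}$ be the largest $G\subseteq V_i$ that maximizes $\varphi_i(G)=w(T_i\cap G)-b\rho(G)$.
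> 8. Let $V_N$ be the last nonempty layer. Set $Q\leftarrow\bigcup_{i\le N}(T_i\setminus V_{i+1})$ and $W\leftarrow\emptyset$.
> 9. **for** $i=N,\dots,1$:
> 10. &emsp;Choose a maximal $W_i\subseteq T_i\setminus W$ such that $W\cup W_i$ is $2mb$-sparse, and add it to $W$.
> 11. **return** $S=Q\cup W$.

The function $\varphi_i$ is supermodular, so its maximizers are closed under union and line 7 is well defined.

### 4.2 Performance Analysis of LPA

**Theorem 1.** *Let $f$ be normalized, monotone and submodular, let $\mathcal I$ be any matroid, and let $(w,p)$ be a profile with $h$ grades. For $\epsilon\in(0,1]$, LPA returns a set $S$ of overhead at most*
$$(2m+1)\,b\,h=O\Big(h\,\epsilon^{-5}p^{-9}\log^2\frac2{\epsilon p}\Big).$$
*Under independent failures, $S$ is $(1+\epsilon)$-dominant for every vector $q$ that fits the profile. In particular,*
$$\mathrm{CVaR}_\alpha(Y_S)\ \ge\ \frac1{1+\epsilon}\,\sup_\pi\mathrm{CVaR}_\alpha(Y_\pi)\qquad\text{for all }\alpha\in(0,1].$$
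*LPA is deterministic and runs in time polynomial in $n$, $1/(\epsilon p)$ and $\log w(X)$.*

The overhead does not depend on $n$, the rank, the risk level or the range of $f$. For identical elements, the same set works for every failure probability up to $1-p$. The theorem also covers a common shock such as weather. If failures are independent given the shock, and their conditional probabilities always fit the profile, we can condition on the shock and average.

The main difficulty is that dominance allows no exceptional event, however unlikely. We show that each way in which $S$ can fall behind is less likely than an event in which the competitor loses all its relevant elements outside $S$.

Fix a set $S$, a factor $\gamma\ge1$ and a chain $X=V_1\supseteq\dots\supseteq V_{N+1}=\emptyset$. Say that $Z\subseteq S$ *covers level $i$* if
$$f(A\mid Z)\le(\gamma-1)f(Z)\qquad\text{for every independent }A\subseteq X\setminus(S\cup V_{i+1}).$$
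Every $Z$ covers level $0$. By monotonicity and submodularity, enlarging $Z$ preserves covering.

**Lemma 2.** *Suppose there are $\beta_1,\dots,\beta_N\ge0$ with $\sum_i\beta_i\le1$ such that, for every $O\in\mathcal I$ and every $i$,*
$$\Pr\big[(S\setminus O)\cap R\text{ does not cover level }i\big]\ \le\ \beta_i\prod_{e\in(O\cap V_i)\setminus S}q_e. \tag{4}$$
*Then $S$ is $\gamma$-dominant.*

To verify (4), we need the following deterministic properties of LPA and a tail bound.

**Lemma 3.** *For all $i$ and $j$:*

- *(a) $\rho_{i+1}\le\rho_i/(2\theta)$, and hence $N\le n$.*
- *(b) $S$ is $(2m+1)b$-sparse.*
- *(c) $w(T_i\setminus W_i)\le\rho_i$.*
- *(d) The increment $d_i^j=g_i^j-g_{i-1}^j$ satisfies $0\le d_i^j\le\eta_i^j\,w|_{T_i^j}$ and $d_i^j(X)\ge a\eta_i^j\rho_i/2$.*
- *(e) Every $e\in V_i\setminus(V_{i+1}\cup S)$ satisfies $f_{g_i^j}(e)\le\eta_i^jw_e$.*

**Lemma 4.** *Let $\eta>0$. Suppose every $e\in F$ has $0<q_e\le\min\{1-p,\exp(-\sigma w_e)\}$ and $0\le d_e\le\eta w_e$. Then, for $x\ge0$,*
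$$\Pr\big[d(F\cap R)<\tfrac p2\,d(F)-\eta x\big]\le\exp(-\sigma x).$$

**Lemma 5.** *If $q$ fits the profile, then the set and the layers produced by LPA satisfy the hypothesis of Lemma 2 with $\gamma=1+\epsilon$.*

Theorem 1 follows from Lemmas 2, 3 and 5. Under a cardinality constraint, a single packing step already gives a constant factor with few spare elements.

**Theorem 2.** *Let $\mathcal I$ consist of the sets of size at most $k$, and let $1\le s\le k$ be an integer. A deterministic polynomial-time algorithm finds a set of at most $k+s$ elements that is $\gamma$-dominant for every common failure probability $q\le1/2$, where*
$$\gamma=1+36\,\frac ks\log_2\frac{4k}s .$$

Theorem 1 also applies to real-valued items.

**Corollary 1.** *Let the utility be $\phi(y|_S)$, where $\phi$ is monotone and lattice submodular with $\phi(0)=0$. Suppose the $y_e\ge0$ are independent, have known distributions, and take each of their values with probability at least $p$. Under any matroid, a $(1+\epsilon)$-dominant set of overhead $\mathrm{poly}(1/(\epsilon p))$ can be found in time polynomial in $n$ and $1/(\epsilon p)$.*

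*In mobility-on-demand, suppose each efficiency is uniform on an interval $[u_e,u'_e]$ with $0<u_e<u'_e\le\kappa u_e$. Then a $(1+\epsilon)^2$-dominant set of overhead $\mathrm{poly}(\kappa/\epsilon)$ can be found in time polynomial in $n$ and $\kappa/\epsilon$.*

## 5 Lower Bounds

Our lower bounds use coverage functions under a cardinality bound $k$, and they hold regardless of running time. They apply to a requirement weaker than dominance. Call $S$ *$\gamma$-good* if
$$\gamma\,\mathrm{CVaR}_\alpha(Y_S)\ge\mathrm{CVaR}_\alpha(Y_O)$$
for all $\alpha\in(0,1]$ and all fixed sets $O$ of size at most $k$.

**Theorem 3.** *Let $k\ge1$.*

- *(a) For every $h\ge1$ and $\gamma\ge1$, there is an instance with $h$ grades and failure probabilities in $[2^{-3\cdot4^{h-1}},1/8]$ in which every $\gamma$-good set has more than $hk/3$ elements.*
- *(b) For every integer $0\le s<k$, there is an instance with all failure probabilities equal to $1/2$ in which a $\gamma$-good set of at most $k+s$ elements exists only if $\gamma\ge\frac13\sqrt{k/(s+1)}$.*

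Fix $\epsilon$ and let the failure probabilities lie in $[q_{\min},1/2]$. Part (a), Theorem 1 and (2) show that the worst-case overhead is $\Theta(\log\log(1/q_{\min}))$ as $q_{\min}\to0$. For a common failure probability of at most $1/2$, part (b) and Theorem 2 show that a constant factor can be guaranteed exactly when there are $\Omega(k)$ spares.

## 6 Conclusion and Discussion

For independent elements of comparable reliability, each working with at least a constant probability, a constant multiple of the budget removes the need to choose a risk level. One set, chosen in advance, matches the whole utility distribution of every feasible adaptive policy up to a factor $1+\epsilon$. When reliabilities differ, the price is linear in the number of grades.

The returned set exceeds the original budget, which Theorem 3 shows to be unavoidable. The constants in Theorem 1 are large and have not been optimized, so it is an asymptotic statement. Three questions remain open here:

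- the best dependence of the overhead on $\epsilon$ and $p$;
- the gap between Theorems 2 and 3(b) when $s=o(k)$;
- whether a similar theorem holds under routing constraints.

## 7 Appendix

### 7.1 Standard facts

We use four published results.

**(F1) Polymatroids [16].** For $u\ge0$, all maximal vectors of $\{g\in P(f):g\le u\}$ have the same coordinate sum, namely $\min_{T\subseteq X}\{f(T)+u(X\setminus T)\}$.

**(F2) Matroid union [17, 18].** A set $A$ is a union of $b$ independent sets if and only if $|A'|\le b\,r(A')$ for all $A'\subseteq A$. Such sets form a matroid and can be recognized in polynomial time. Consequently, $A$ is $b$-sparse if and only if $w(A')\le b\rho(A')$ for all $A'\subseteq A$.

**(F3) Submodular minimization [18].** The minimum and the largest minimizer of a submodular function can be computed in strongly polynomial time.

**(F4) Harris's inequality [19].** Under a product measure on $\{0,1\}^n$, an increasing event $E$ and a decreasing event $B$ satisfy $\Pr[E\cap B]\le\Pr[E]\Pr[B]$.

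### 7.2 Proofs

**Proof of Lemma 1.** Part 1 is immediate from the definitions.

For part 2, the function $f-g$ is submodular and nonnegative, and therefore subadditive. Apply this to the union of the minimizers that define $f_g(e)$ for $e\in A$.

For part 3, let $T\supseteq A$ attain $f_g(A)$. For any set $Z'$,
$$f(A\mid Z')\le f(T\mid Z')\le f(T)-f(T\cap Z')\le f(T)-g(T\cap Z')\le f_g(A)+g(X\setminus Z').$$
By (F1), some $T'$ satisfies $\hat g(X)=f(T'\mid Z)+g(X\setminus T')$. Taking $Z'=Z\cup T'$ gives
$$f(A\mid Z)\le f(T'\mid Z)+f(A\mid Z\cup T')\le\hat g(X)+f_g(A).$$
For $Z=\emptyset$ we have $\hat g=g$. ∎

**Proof of Lemma 2.** By conditioning on its random choices, we may assume that $\pi$ is a deterministic decision tree. Each leaf $\xi$ records a selected set $O_\xi\in\mathcal I$, the answers received, and the resulting utility $y_\xi$.

Fix $t$. Let $E$ be the event that $f((S\cap R)\cup A)\ge t$ for some independent $A\subseteq X\setminus S$. This event is increasing and depends only on $S\cap R$. It holds whenever $Y_\pi\ge t$. Put $\Delta=\Pr[Y_\pi<t,\ E]$, so that
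$$\Pr[Y_\pi<t]=\Pr[\text{not }E]+\Delta .$$
It therefore suffices to prove $\Pr[\gamma Y_S<t,\ E]\le\Delta$.

*Simulated runs.* In the $i$-th *simulated run* of $\pi$, we answer "failed" for every element of $V_i\setminus S$ and answer truthfully otherwise. Let $L_{i,\xi}$ be the event that this run ends at $\xi$. We consider only leaves for which it has positive probability. The event $L_{i,\xi}$ prescribes the states of $O_\xi\setminus(V_i\setminus S)$ and nothing else.

Let $K_{i,\xi}$ be the event that all elements of $(O_\xi\cap V_i)\setminus S$ really fail. It is independent of $L_{i,\xi}\cap E$. On $K_{i,\xi}\cap L_{i,\xi}$, the true run also ends at $\xi$. Hence, for each $i$,
$$\sum_{\xi:\,y_\xi<t}\Pr[K_{i,\xi}]\,\Pr[L_{i,\xi}\cap E]\le\Delta. \tag{5}$$

*Failure to cover.* Let $B_i$ be the decreasing event that $S\cap R$ does not cover level $i$. It implies that $(S\setminus O_\xi)\cap R$ does not cover level $i$, and this last event is independent of $L_{i,\xi}$. So (4) gives $\Pr[B_i\mid L_{i,\xi}]\le\beta_i\Pr[K_{i,\xi}]$. Conditioning on $L_{i,\xi}$ leaves a product measure, so (F4) gives
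$$\Pr[B_i\cap E\cap L_{i,\xi}]\le\beta_i\Pr[K_{i,\xi}]\,\Pr[L_{i,\xi}\cap E]. \tag{6}$$

*Combining the bounds.* Suppose that $E$ holds and $\gamma Y_S<t$. Then $S\cap R$ does not cover level $N$. Let $i\ge1$ be the first level that it does not cover, and let $\xi$ be the leaf of the $i$-th simulated run.

The elements reported as working in that run lie in $(S\cap R)\cup(O_\xi\setminus(S\cup V_i))$. Level $i-1$ is covered, so $y_\xi\le\gamma Y_S<t$. By (5) and (6),
$$\Pr[\gamma Y_S<t,\ E]\le\sum_i\sum_{\xi:\,y_\xi<t}\Pr[B_i\cap E\cap L_{i,\xi}]\le\sum_i\beta_i\Delta\le\Delta. \qquad ∎$$

**Proof of Lemma 3.**

(a) By (3), each element of $V_i$ has weight at most $\rho_i$. A scan therefore picks weight at most $(a+1)\rho_i$, and so $w(T_i)\le\theta\rho_i$. Since $\varphi_i(V_{i+1})\ge\varphi_i(\emptyset)=0$, we get $b\rho_{i+1}\le\theta\rho_i$. This is the claimed bound, and it shows that the layers shrink strictly.

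(b) The set $W$ is $2mb$-sparse by construction, so it suffices to show that $Q$ is $b$-sparse. Let $A\subseteq Q$ and $A_i=A\cap(V_i\setminus V_{i+1})$. Then $A_i\subseteq T_i$. From $\varphi_i(V_{i+1}\cup A_i)\le\varphi_i(V_{i+1})$ and the submodularity of $\rho$,
$$w(A_i)\le b\,\rho(A_i\mid V_{i+1})\le b\,[\rho(A\cap V_i)-\rho(A\cap V_{i+1})].$$
Summing over $i$ gives $w(A)\le b\rho(A)$. Now apply (F2).

(c) Let $W'=\bigcup_{\ell>i}W_\ell$. The set $T_i$ is the union of the results of $2m$ scans, so it is $2mb$-sparse. The set $W'\cup W_i$ is a maximal $2mb$-sparse subset of $W'\cup T_i$. By (F2), it has at least as many elements as $T_i$ in each grade. Hence
$$w(T_i\setminus W_i)\le w(W')\le\theta\sum_{\ell>i}\rho_\ell\le2\theta\rho_{i+1}\le\rho_i .$$

(d) The coordinate bounds come from line 6. The bound on the sum is trivial if $\eta=\eta_i^j$ is zero. Otherwise $U(\eta/2)$ is full. The vector $g_{i-1}^j+\frac\eta2w|_{U(\eta/2)}$ lies in $P(f)$ and below $g_{i-1}^j+\eta\,w|_{T_i^j}$. Since $g_i^j$ is maximal among such vectors, (F1) gives $g_i^j(X)\ge g_{i-1}^j(X)+\frac\eta2a\rho_i$.

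(e) Let $G=V_{i+1}$. Since $T_i\setminus G\subseteq S$, we have $e\notin T_i$. If $f_{g_{i-1}^j}(e)=0$, we are done. Otherwise the scan at threshold $\eta=\eta_i^j$ visited $e$ and rejected it. Let $U\subseteq T_i$ be its current set at that moment. Condition (S1) held, because this scan is not full.

Suppose (S2) failed. By (F2) and integrality, some $A\subseteq U$ in the grade of $e$ has $|A|\ge b\,r(A+e)$, so $w(A)\ge b\rho(A+e)$. Since $U$ is $b$-sparse, we also have $w(A\cap G)\le b\rho(A\cap G)$. Therefore
$$w(A\setminus G)\ge b\,[\rho(A+e)-\rho(A\cap G)]\ge b\,\rho(A+e\mid G).$$
Then $G\cup(A+e)$ also maximizes $\varphi_i$. This is impossible, because $G$ is the largest maximizer and $e\notin G$.

So (S3) failed. By Lemma 1, the vector $g'=g_{i-1}^j+\eta\,w|_U$ has $f_{g'}(e)<\eta w_e$. The claim follows from $g_i^j\ge g'$. ∎

**Proof of Lemma 4.** Fix $e\in F$, and put $p_e=1-q_e$ and $\lambda=\ln(1/q_e)$. Comparing power series gives $\lambda\ge p_e/(1-p_e/2)$. The function $\psi(z)=\ln(q_e+p_e\exp(-z))$ is convex, with $\psi(0)=0$ and
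$$\psi(\lambda)=-\lambda+\ln(1+p_e)\le-\lambda+p_e\le-\lambda p_e/2 .$$
Hence $\psi(z)\le-pz/2$ on $[0,\lambda]$. This interval contains $\sigma d_e/\eta$. By independence,
$$\mathbb E\exp\big(-\sigma\,d(F\cap R)/\eta\big)\le\exp\big(-\sigma p\,d(F)/(2\eta)\big).$$
Markov's inequality completes the proof. ∎

**Proof of Lemma 5.** Fix $O\in\mathcal I$, and let
$$F_\ell^j=(W_\ell\cap T_\ell^j)\setminus O .$$
These sets are pairwise disjoint subsets of $S\setminus O$. By Lemma 3(c) and (3),
$$w(T_\ell^j\setminus F_\ell^j)\le2\rho_\ell. \tag{7}$$
Put $Z_0=\emptyset$ and $Z_j=Z_{j-1}\cup\bigcup_\ell(F_\ell^j\cap R)$.

*Step 1: conditional vectors.* Given $Z_{j-1}$, put $\hat g_0^j=0$. For $\ell\ge1$, choose by a fixed rule a maximal vector $\hat g_\ell^j$ of $P(f(\cdot\mid Z_{j-1}))$ between $\hat g_{\ell-1}^j$ and $g_\ell^j$. Let $\hat d_\ell^j=\hat g_\ell^j-\hat g_{\ell-1}^j$.

We claim that $0\le\hat d_\ell^j\le d_\ell^j$. This is clear in a coordinate where $\hat g_{\ell-1}^j$ equals $g_{\ell-1}^j$. In any other coordinate, maximality shows that $\hat g_{\ell-1}^j$ cannot be raised within the polymatroid, so the increment there is zero.

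*Step 2: tests.* Call layer $\ell$ *good* if, for every $j$ and both $d\in\{d_\ell^j,\hat d_\ell^j\}$,
$$d(F_\ell^j\cap R)\ge\tfrac p2\,d(F_\ell^j)-c\,\eta_\ell^j\rho_\ell. \tag{8}$$
By (7) and Lemma 3(d), inequality (8) implies
$$d(F_\ell^j\cap R)\ge\tfrac p2\,d(X)-(c+1)\,\eta_\ell^j\rho_\ell. \tag{9}$$

*Step 3: if layers $1,\dots,i$ are good, then $Z_m$ covers level $i$.* Let $A\subseteq X\setminus(S\cup V_{i+1})$ be independent. Fix $j$, and put $D=\sum_{\ell\le i}\eta_\ell^j\rho_\ell$.

Each element of $A$ lies in $V_\ell\setminus(V_{\ell+1}\cup S)$ for some $\ell\le i$. So Lemma 3(e), Lemma 1 and (3) give $f_{g_i^j}(A)\le D$.

Summing (9) over $\ell\le i$ for each of the two kinds of increment, and using Lemma 3(d), gives
$$f(Z_m)\ge g_i^j(Z_m)\ge\Big(\frac{pa}4-c-1\Big)D\ge\frac{pa}8D,$$
$$f(Z_j\mid Z_{j-1})\ge\hat g_i^j(Z_j)\ge\frac p2\,\hat g_i^j(X)-(c+1)D .$$
By part 3 of Lemma 1, the bound $c\ge3$ and the choice of $a$,
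$$\begin{aligned}f(A\mid Z_m)\le f(A\mid Z_{j-1})&\le\hat g_i^j(X)+D\\&\le\frac2p\,f(Z_j\mid Z_{j-1})+\frac{3c}pD\\&\le\frac2p\,f(Z_j\mid Z_{j-1})+\frac\epsilon2f(Z_m).\end{aligned}$$
The terms $f(Z_j\mid Z_{j-1})$ sum to $f(Z_m)$. Averaging over $j$ therefore gives
$$f(A\mid Z_m)\le\Big(\frac2{pm}+\frac\epsilon2\Big)f(Z_m)\le\epsilon f(Z_m).$$
Since $Z_m\subseteq(S\setminus O)\cap R$, the larger set also covers level $i$.

*Step 4: probabilities.* Suppose $V_\ell$ contains an element that never fails. Since $q$ fits the profile, the elements that can fail have total weight at most $\rho_\ell$. Then (8) holds with probability one. These layers form an initial segment, and (4) holds for them with $\beta_\ell=0$.

Now let $V_\ell$ contain no such element. The vectors $d_\ell^j$ and $\hat d_\ell^j$ are independent of the states of $F_\ell^j$. By Lemma 4, each of the $2m$ tests (8) fails with probability at most $\exp(-c\sigma\rho_\ell)$. A test with $\eta_\ell^j=0$ never fails.

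Any $e\in V_\ell$ satisfies $\exp(-2\sigma w_e)\le q_e\le\exp(-p)$. Hence $\sigma\rho_\ell\ge p/2$, and
$$\exp(-(c-2)\sigma\rho_\ell)\le\frac1{8m}. \tag{10}$$

For each layer $i$ of this second kind, put $\beta_i=4m\exp(-(c-2)\sigma\rho_i)$. By Lemma 3(a), $\rho_\ell\ge(i-\ell+1)\rho_i$ for $\ell\le i$. So the probability that some layer $\ell\le i$ is not good is at most
$$2m\sum_{u\ge1}\exp(-u\,c\sigma\rho_i)\le4m\exp(-c\sigma\rho_i)=\beta_i\exp(-2\sigma\rho_i).$$
By (3), the product in (4) is at least $\exp(-2\sigma\rho_i)$. This proves (4).

The numbers $\beta_i$ do not depend on $O$. Finally, $\rho_i\ge(N-i+1)\rho_N$ and (10) give $\sum_i\beta_i\le4m\sum_{u\ge1}(8m)^{-u}\le1$. ∎

**Proof of Theorem 1.** Lemmas 2 and 5 give dominance, and (1) gives the statement about CVaR. Lemma 3(b) bounds the overhead by $(2m+1)bh=O(m^3a^2h)$, which is the stated bound.

It remains to bound the running time. There are at most $nm$ searches for a critical threshold. An element with $f_g(e)\ge\eta\,w(X)$ passes (S3) at both $\eta/2$ and $\eta$. An element with $f_g(e)<\eta/2$ fails it at both. So $U(\eta/2)\ne U(\eta)$ is possible only if some $e$ satisfies
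$$\eta/2\le f_g(e)<\eta\,w(X).$$
This leaves $O(n\log(2w(X)))$ powers of two to try.

By (F2) and (F3), each scan takes polynomial time, as do lines 7 and 10. Line 6 is carried out by raising one coordinate at a time as far as possible, using part 1 of Lemma 1. ∎

**Proof of Theorem 2.** Run the scan on the pool $X$ with $w\equiv1$, $g=0$ and quota $k+s$, omitting (S2). Let $\eta$ be a critical threshold. If $\eta=0$, then $U(0)$ contains every element of positive value and is $1$-dominant.

Otherwise, extend $U(\eta)$ by elements of $U(\eta/2)$ to a set $S$ of size $k+s$. Then
$$\tfrac\eta3\,w|_S\le\tfrac13\,\eta\,w|_{U(\eta)}+\tfrac23\cdot\tfrac\eta2\,w|_{U(\eta/2)} .$$
The right side lies in $P(f)$ by convexity. So $f(Z)\ge\eta|Z|/3$ for all $Z\subseteq S$.

Put $g'=\eta\,w|_{U(\eta)}$. Every $e\notin S$ either has value zero or failed (S3), so $f_{g'}(e)\le\eta$. By Lemma 1, every independent $A\subseteq X\setminus S$ has
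$$f(A)\le(k+s)\eta+k\eta\le3k\eta .$$

Let $L=4\log_2(4k/s)\ge8$ and $\nu=\lfloor s/L\rfloor$. We apply Lemma 2 with $N=1$ and $\beta_1=1$. If $Z\subseteq S$ has more than $\nu$ elements, then
$$f(A\mid Z)\le3k\eta\le9(k/s)L\,f(Z)=(\gamma-1)f(Z),$$
so $Z$ covers level $1$.

Let $O\in\mathcal I$ and $o=|O\setminus S|$. Then $|S\setminus O|\ge s+o$. The probability that at most $\nu$ elements of $S\setminus O$ work is at most
$$\binom{s+o}{\nu}q^{s+o-\nu}\le q^o\,2^{-s}\cdot2^\nu\binom{2k}\nu .$$
It remains to check that $2^\nu\binom{2k}\nu\le2^s$. This is clear for $\nu=0$. For $\nu\ge1$,
$$2^\nu\binom{2k}\nu\le(12k/\nu)^\nu\le(12kL/s)^{s/L}\le2^s.$$
Here we used that $(12k/x)^x$ increases for $x\le4k$, that $4k/s=2^{L/4}$, and that $3L\le2^{3L/4}$. This proves (4). The running time is bounded as in Theorem 1. ∎

**Proof of Corollary 1.** For each item $e$ and each value $x$ that it takes, create an element $(e,x)$. Let it work independently with probability $\Pr[y_e=x\mid y_e\le x]$. A telescoping product shows that the largest working value of $e$ has the law of $y_e$.

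The element for the lowest value never fails. The others fail with probability in $[p,1-p]$. By (2), there is a fitting profile with $h=O(\log(2/p))$.

For a set $A$ of elements, let $y^A_e$ be the largest $x$ with $(e,x)\in A$, or $0$ if there is none. Put $f(A)=\phi(y^A)$. Since $y^{A\cup A'}=y^A\vee y^{A'}$ and $y^{A\cap A'}\le y^A\wedge y^{A'}$, the function $f$ is monotone and submodular.

Call $A$ independent if, for each $\ell$, the items whose $\ell$-th smallest value appears in $A$ form an independent set. This is a direct sum of at most $1/p$ matroids. A feasible policy on items becomes a feasible policy on elements by selecting all elements of each item that it chooses.

Apply Theorem 1, and return every item that has an element in the output. Selecting these items in full can only increase the utility. The overhead grows by a factor of at most $1/p$.

For uniform efficiencies, split each interval into $\lceil\kappa/\epsilon\rceil$ equal parts and round down. This reduces each efficiency, and hence the utility, by a factor of at most $1+\epsilon$. A policy that sees the exact values is a randomized policy in the rounded instance. So the first part applies. ∎

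**Proof of Theorem 3.** We use two consequences of the definition of CVaR. If $\Pr[Y\le x]\ge\alpha$, then $\mathrm{CVaR}_\alpha(Y)\le x$. If $\Pr[Y<x]\le\alpha/2$, then $\mathrm{CVaR}_\alpha(Y)\ge x/2$.

(a) Take $M>2\gamma$ and nested regions of areas $M,M^2,\dots,M^h$. There are $k$ sensors of each type $j=1,\dots,h$. A sensor of type $j$ covers the $j$-th region and fails with probability $2^{-3\ell_j}$, where $\ell_j=4^{h-j}$. These probabilities fit the weights $\ell_j$ with $p=1/2$.

Suppose $S$ has at most $k/3$ sensors of some type $j$. Since $\sum_{j'>j}3\ell_{j'}\le\ell_j$, all its sensors of type $j$ or higher fail with probability at least $\alpha=2^{-2k\ell_j}$. So $\mathrm{CVaR}_\alpha(Y_S)\le M^{j-1}$.

The $k$ sensors of type $j$ all fail with probability $2^{-3k\ell_j}\le\alpha/2$. Their CVaR is therefore at least $M^j/2>\gamma M^{j-1}$. Hence a $\gamma$-good set has more than $k/3$ sensors of every type.

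(b) Let $v=\sqrt{k(s+1)}\ge s+1$. Take $k$ large sensors that all cover one region of area $v$. Take also $k$ small sensors that cover unit regions, disjoint from it and from each other. Let $S$ be $\gamma$-good with $|S|\le k+s$.

Suppose $S$ has at most $s$ small sensors. Then $\mathbb E\,Y_S\le3v/2$, while the $k$ small sensors have mean $k/2$. At $\alpha=1$ this forces $\gamma\ge k/(3v)$.

Otherwise, fix $s+1$ small sensors in $S$. All other sensors of $S$ fail with probability at least $\alpha=2^{1-k}$, so $\mathrm{CVaR}_\alpha(Y_S)\le s+1$. The $k$ large sensors have CVaR at least $v/2$ at this level. This forces $\gamma\ge v/(2(s+1))$.

In both cases $\gamma\ge\frac13\sqrt{k/(s+1)}$. ∎
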